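\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{\sc A short proof of clustering consistency for penalization pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curves can be clustered by penalizing the pairwise differences of their basis coefficients. Jadhav, Ma, Jiang, Shia and Ma (2018) give two guarantees for this approach: the coefficients are estimated at the rate $\sqrt{K/T}$, and curves from the same cluster receive identical estimates with probability tending to one. Existing arguments for exact equality rely on optimality equations, a dual certificate, or a preliminary bound on the estimate. In this study, both guarantees are derived from one elementary inequality. Clustering consistency follows by giving every curve in a cluster the estimate of the cluster's most accurately estimated member. This proof uses no derivatives, convexity, or rate of convergence. It also covers clusters of three or more curves, for which the original argument is incomplete.
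\end{abstract}

\section{Introduction}

Penalizing pairwise differences is a well-established way to estimate parameters and cluster them at the same time. For example, Bondell and Reich (2009) use it to merge factor levels in ANOVA, and Hallac et al.\ (2015) use it to share models across a network. Jadhav et al.\ (2018) develop a functional version, called penalization pursuit, and apply it to the prevalence trends of 405 diseases. Their Theorem~1 concerns estimation consistency. Their Theorem~2, which justifies the method as a clustering procedure, states that true clusters are asymptotically never split.

The second result is the more delicate, because it asserts exact equality of estimates. Several techniques are available for results of this kind, and each needs some preparation. Some studies first obtain a rate of convergence and then compare the terms of a normal equation, where large terms may cancel. Some solve a reduced problem and certify its solution with explicit subgradients (Sun et al., 2021; Yagishita and Gotoh, 2020). Others use exact penalization (Clarke, 1983), which requires a bound on the slope of the loss and hence, for a quadratic loss, a bound on the estimate.

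The goal of this article is to prove both theorems, under their original assumptions, without this preparation. The key observation is that the losses within a cluster have the \emph{same} quadratic part. If the estimate at which this part is smallest is copied to the whole cluster, the quadratic parts can only decrease. As such, they never have to be bounded, and the remaining terms need only the triangle and Cauchy--Schwarz inequalities.

\section{The penalization pursuit estimate}

Consider $N$ curves observed at $T$ common time points. Let $Y_i\in\mathbb R^T$ contain the observations on curve $i$, and let $B$ be the $T\times K$ matrix of basis function values. Write
\[
Y_i=B\beta_i+e_i,\qquad i=1,\ldots,N.
\]
The true clusters are the classes of curves with equal $\beta_i$. The estimate $(\hat\beta_1,\ldots,\hat\beta_N)$ is any minimizer of
\[
Q(b_1,\ldots,b_N)=\sum_{i=1}^N\frac12\|Y_i-Bb_i\|^2+\sum_{i<j}a_{ij}\|b_i-b_j\|,
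\qquad a_{ij}=\lambda TKw_{ij}.
\]
Norms are Euclidean. The tuning parameter $\lambda>0$ and the weights $w_{ij}=w_{ji}\ge0$ may depend on the data in any way. The assumptions of Jadhav et al.\ (2018) are:
\begin{itemize}
\item[(A1)] $T,K\to\infty$, with $K/T\to0$ and $K(\log K)^3/T\to0$.
\item[(A2)] $\lambda\sqrt{TK}\,\max\{w_{ij}:\beta_i\ne\beta_j\}=O_p(1)$.
\item[(A3)] $\lambda\sqrt{TK}\,\min\{w_{ij}:i\neq j,\ \beta_i=\beta_j\}\to_P\infty$.
\end{itemize}
Thus $a_{ij}/\sqrt{TK}$ is bounded in probability between clusters and diverges within them.

As in the original proofs, $N$ is fixed. Those proofs take $B'B/T\to I$, and the errors of each curve are i.i.d.\ centered Gaussian. We need only two consequences of this setting, both of which are also used there:
\begin{align}
\|B'e_i\|&=O_p(\sqrt{TK})\quad\text{for each }i,\label{noise}\\
\|Bu\|^2&\ge\kappa T\|u\|^2\quad\text{for all }u\text{ and all large }T,\label{design}
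\end{align}
where $\kappa>0$ is a constant. To verify (\ref{noise}), let $\sigma^2$ be the largest error variance, and apply Markov's inequality with
\[
E\|B'e_i\|^2\le\sigma^2\,\mathrm{tr}(B'B)=O(TK).
\]
This calculation holds for any mean-zero errors with covariance at most $\sigma^2I$, so it remains valid after the curves are centered. If the basis expansion is only approximate, $e_i$ may also contain any remainder $r_i$ with $\|B'r_i\|=O(\sqrt{TK})$. When $B\beta_i$ is the least squares projection of $EY_i$, we have $B'r_i=0$.

\section{Methods}

\subsection{A replacement approach}

Fix a true cluster $C$, and denote its common coefficient vector by $\theta$. Define
\[
q(b)=\frac12\|B(b-\theta)\|^2,\qquad
R=\max_{i\in C}\Big(\|B'e_i\|+\sum_{j\notin C}a_{ij}\Big).
\]
By (\ref{noise}) and (A2), $R=O_p(\sqrt{TK})$.

\begin{lemma}
For every realization of the data and every $v\in\mathbb R^K$,
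\begin{equation}\label{key}
\sum_{i\in C}\{q(\hat\beta_i)-q(v)\}
+\sum_{i,j\in C,\ i<j}a_{ij}\|\hat\beta_i-\hat\beta_j\|
\ \le\ R\sum_{i\in C}\|\hat\beta_i-v\|.
\end{equation}
\end{lemma}

\noindent{\sc Proof.}
For $i\in C$,
\[
\tfrac12\|Y_i-Bb\|^2=q(b)-e_i'B(b-\theta)+\tfrac12\|e_i\|^2.
\]
In $Q$, replace $\hat\beta_i$ by $v$ for all $i\in C$. The $q$ terms and the penalties inside $C$ together decrease by the left side of (\ref{key}). The linear term of curve $i$ increases by at most $\|B'e_i\|\,\|\hat\beta_i-v\|$. The penalty joining $i\in C$ to $j\notin C$ increases by at most $a_{ij}\|\hat\beta_i-v\|$. These increases total at most the right side of (\ref{key}). No other term changes, and $Q$ cannot fall below its minimum. \hfill$\square$

\subsection{Statistical properties}

The two theorems correspond to two choices of $v$.

\begin{theorem}[Estimation consistency]
In the setting of Section 2, $\|\hat\beta_i-\beta_i\|=O_p(\sqrt{K/T})$ for every $i$.
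\end{theorem}

\noindent{\sc Proof.}
Take $v=\theta$ in (\ref{key}), and drop the penalties. With $D=(\sum_{i\in C}\|\hat\beta_i-\theta\|^2)^{1/2}$, (\ref{design}) and the Cauchy--Schwarz inequality give $\kappa TD^2/2\le R\sqrt{|C|}\,D$. Hence
\[
D\le\frac{2\sqrt{|C|}\,R}{\kappa T}=O_p(\sqrt{K/T})
\]
for each cluster $C$. \hfill$\square$

\begin{theorem}[Clustering consistency]
In the setting of Section 2,
\[
P\big(\hat\beta_i=\hat\beta_j\text{ for all }i,j\text{ with }\beta_i=\beta_j\big)\to1.
\]
\end{theorem}

\noindent{\sc Proof.}
Choose $k\in C$ with the smallest $q(\hat\beta_k)$, and take $v=\hat\beta_k$ in (\ref{key}). The first sum is nonnegative. Dropping it, together with the penalties that do not involve $k$, leaves
\[
\sum_{i\in C\setminus\{k\}}(a_{ik}-R)\,\|\hat\beta_i-\hat\beta_k\|\le0.
\]
By (A3) and $R=O_p(\sqrt{TK})$, with probability tending to one, $a_{ij}>R$ for all distinct $i,j\in C$. On this event, $\hat\beta_i=\hat\beta_k$ for all $i\in C$. A union bound over the at most $N$ clusters completes the proof. \hfill$\square$

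\section{Comparison with the alternatives}

We consider the three closest arguments known to us.

[Alt.1] Jadhav et al.\ (2018) prove Theorem~1 by examining $Q$ on a shrinking boundary around the truth. For Theorem~2, they suppose that $\beta_1=\beta_2$ but $\hat\beta_1\ne\hat\beta_2$, insert the rate into the normal equation for curve~1, and argue that the $(1,2)$ penalty term dominates. The other penalty terms are treated as $O_p(1)$. However, if curve~3 belongs to the same cluster, the coefficient of its term also diverges by (A3). The two terms cancel exactly when $w_{12}=w_{13}$ and $\hat\beta_1$ is the midpoint of $\hat\beta_2$ and $\hat\beta_3$. A further argument is therefore needed for clusters of size three or more, and subgradients are needed when $\hat\beta_1$ equals another estimate. Neither issue arises in (\ref{key}), where all within-cluster penalties enter with the same sign. These comments concern the 2018 preprint. We have not examined the proofs accompanying the journal version.

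[Alt.2] Sun et al.\ (2021), building on Panahi et al.\ (2017), prove exact recovery for weighted convex clustering, which is the case $B=I$. Yagishita and Gotoh (2020, Theorem~1) extend the result to smooth losses under strong convexity. These proofs introduce a problem with one variable per cluster and analyze its solution. They then construct a subgradient for every pair, bound its norm, and verify the optimality conditions of the full problem. This yields more refined finite-sample thresholds than $a_{ij}>R$. Theorem~2 does not need the refinement, and our proof has none of these steps.

[Alt.3] The closest in spirit is exact penalization (Clarke, 1983, Proposition~2.4.3). In particular, Yagishita and Gotoh (2020, proof of Theorem~2) replace a group of estimates by their average and compare objective values. An objective comparison is also used by Li and Li (2026, Appendix~C) to force equal coefficients in multitask regression. Yagishita and Gotoh bound the slope of the whole loss over a ball assumed to contain the solution. In the present problem, a ball of fixed radius gives a slope bound of order at least $T$, whereas (A3) ensures only that $a_{ij}/\sqrt{TK}$ diverges. Following that route, one would first prove Theorem~1, shrink the ball accordingly, and use an upper bound on the eigenvalues of $B'B$.

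The replacement of a group by a single point is therefore an existing idea. Likewise, the choice $v=\theta$ gives a version of the ``basic inequality'' of Lasso theory (B\"uhlmann and van de Geer, 2011). The contribution here is to separate the common part $q$ from the rest of the loss and remove it by the choice of $v$. This eliminates the localization step and makes the two theorems independent of each other.

\section{Discussion}

Both consistency properties of penalization pursuit follow from inequality (\ref{key}), and the proofs show which assumptions each one uses. Theorem~1 does not use (A3). Theorem~2 does not use (\ref{design}), so it holds for every minimizer even when $B'B$ is singular. The growth restrictions in (A1) are not used in either proof, although $K/T\to0$ is what makes the rate in Theorem~1 vanish. The bound on $D$ and the sufficient condition $a_{ij}>R$ are deterministic, and hold for any $N$.

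The argument can be extended in at least two directions. First, the proof of Theorem~2 uses no property of $q$ except that it is shared by the cluster. It therefore applies to global minimizers whenever each loss in $C$ is a common, possibly nonconvex, function plus an $L_i$-Lipschitz function, with $L_i$ in place of $\|B'e_i\|$. Second, convexity improves the threshold for large clusters. If $v$ is the average of the estimates in $C$, the first sum in (\ref{key}) is nonnegative by Jensen's inequality, and
\[
\sum_{i\in C}\|\hat\beta_i-v\|\le\frac{2}{|C|}\sum_{i,j\in C,\ i<j}\|\hat\beta_i-\hat\beta_j\|.
\]
It then suffices that $a_{ij}>2R/|C|$ for all distinct $i,j\in C$.

Like the original statement, Theorem~2 does not say that different clusters stay apart. That requires a separation condition, which is considered in the Appendix.

\section*{Appendix: Exact recovery with least squares weights}

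This appendix is not needed for Theorems 1 and 2. It verifies (A2) and (A3) for the weights used by Jadhav et al.\ (2018), namely $w_{ij}=\|\hat\beta_i^{ols}-\hat\beta_j^{ols}\|^{-1}$ with $\hat\beta_i^{ols}=(B'B)^{-1}B'Y_i$. We take these weights to be finite, as they are almost surely for independent curves with Gaussian errors. Suppose that there are at least two clusters, and let
\[
\rho=\sqrt{K/T},\qquad \delta=\min\{\|\beta_i-\beta_j\|:\beta_i\ne\beta_j\}.
\]

\begin{corollary}
Let $N$ be fixed, and assume (\ref{noise}), (\ref{design}), and $\delta/\rho\to\infty$. If $\lambda T\to_P\infty$ and $\lambda\sqrt{TK}=O_p(\delta)$, then (A2) and (A3) hold, and the estimated partition equals the true partition with probability tending to one.
\end{corollary}

\noindent{\sc Proof.}
We have $\|\hat\beta_i^{ols}-\beta_i\|\le\|B'e_i\|/(\kappa T)=O_p(\rho)$. Between clusters, it follows that $w_{ij}\le2/\delta$ with probability tending to one, which gives (A2). Within a cluster,
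\[
\lambda\sqrt{TK}\,w_{ij}=\frac{\lambda T}{\|\hat\beta_i^{ols}-\hat\beta_j^{ols}\|/\rho}\to_P\infty,
\]
which is (A3). By Theorem~2, with probability tending to one no cluster is split. By Theorem~1, $\|\hat\beta_i-\hat\beta_j\|\ge\delta-O_p(\rho)$ whenever $\beta_i\ne\beta_j$, so with probability tending to one no two clusters are merged. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{br} Bondell, H.~D. and Reich, B.~J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. \emph{Biometrics} 65, 169--177.

\bibitem{bv} B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

\bibitem{cl} Clarke, F.~H. (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley.

\bibitem{hlb} Hallac, D., Leskovec, J. and Boyd, S. (2015). Network Lasso: clustering and optimization in large graphs. arXiv:1507.00280.

\bibitem{jm} Jadhav, S., Ma, C., Jiang, Y., Shia, B.-C. and Ma, S. (2018). Pan-disease clustering analysis of the trend of period prevalence. arXiv:1809.06852. Journal version: \emph{Annals of Applied Statistics} 15 (2021), 1945--1958.

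\bibitem{ll} Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

\bibitem{pa} Panahi, A., Dubhashi, D., Johansson, F.~D. and Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. \emph{Proceedings of ICML}, PMLR 70.

\bibitem{sty} Sun, D., Toh, K.-C. and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. \emph{Journal of Machine Learning Research} 22. arXiv:1810.02677.

\bibitem{yg} Yagishita, S. and Gotoh, J. (2020). Pursuit of the cluster structure of Network Lasso: recovery condition and non-convex extension. arXiv:2012.07491. Theorem numbers refer to the version of September 2021.

\end{thebibliography}

\end{document}
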